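# The Exact Margin for Multitask Marginal Regression with Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask marginal regression ranks $p$ variables by a norm of their marginal coefficients across $T$ tasks. Kolar and Liu showed that it finds the $s$ relevant variables when, in the absence of noise, these lead the ranking by a sufficient margin. For the $\ell_1$ norm their margin is about $2T$ noise units. We determine how far this can be reduced for fixed designs, Gaussian noise of known variance, known $s$ and $T/\log p\to\infty$. We show that: i) with at least $p$ samples, the best scoring function needs a margin asymptotic to $2\beta_*T/\sqrt{\log(T/\log p)}$, where $\beta_*=0.2801\ldots$ is Bernstein's constant; ii) if also $\log(T/\log s)\sim\log(T/\log p)$, the best procedure of any kind needs asymptotically $\rho$ times this margin, where $\rho\in(0,1]$ bounds the multiple correlation of each variable with the others (for $\rho=1$, $2s$ samples suffice for the statement); iii) both results extend to $\ell_q$ norms with $q$ finite and not an even integer, under a further growth condition when $q>2$. The proofs also give the exact asymptotic minimax risk for estimating these norms of an unrestricted normal mean. For $q=1$, this supplies the constant that Cai and Low left undetermined.

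## 1 Introduction

Marginal regression is often the only affordable way to screen a very large number of variables [9, 10]. The response is regressed on one variable at a time, and the variables with the largest coefficients are kept. With $T$ related responses, each variable receives a vector of $T$ marginal coefficients, and a scoring function turns this vector into a number.

Kolar and Liu [16] studied the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms as scoring functions. Their Theorem 3 has the same form in all three cases. If the noiseless scores of the relevant variables exceed those of the irrelevant ones by a stated margin, then the noisy ranking is correct with high probability. No other condition links the design to the coefficients.

For $\ell_2$ and $\ell_\infty$, their tail bounds lead to margins of the orders familiar from the normal means model, namely $(T\log p)^{1/4}+\sqrt{\log p}$ and $\sqrt{\log(pT)}$. For $\ell_1$ and $T\gg\log p$, the margin is $(2+o(1))T$. It comes from a Cauchy–Schwarz step, and an orthogonal design requires only $O(T^{3/4}\log^{1/4}p)$. One might therefore expect a large improvement.

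We show that the possible improvement is only logarithmic, and we compute it exactly. The table gives the leading term of the $\ell_1$ margin, in units of the noise level, for $n\ge p$ samples and under assumptions (A1) and (A2) of Section 2.

| Procedure | Margin |
|---|---|
| $\ell_1$ score, sufficient condition of [16] | $2T$ |
| $\ell_1$ score, exact requirement | $\sqrt{2/\pi}\,T$ |
| Best scoring function (Theorem 2) | $2\beta_*T/\sqrt{\log(T/\log p)}$ |
| Best procedure, multiple correlations at most $\rho$ (Theorem 4) | $2\rho\beta_*T/\sqrt{\log(T/\log p)}$ |

The paper makes three contributions.

1. We give a lower bound for all scoring functions and construct a score that attains it. The bound holds for designs arbitrarily close to orthogonal.
2. We give matching bounds for arbitrary procedures that know the design. The price of using only marginal coefficients is asymptotically the factor $1/\rho$. Over unrestricted designs, marginal regression with the right score is asymptotically minimax.
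3. We obtain the corresponding constants for $\ell_q$ margins, and for estimating the $\ell_q$ norm of a normal mean, for every finite $q\ge1$ that is not an even integer.

### 1.1 Related work

Conditions under which the marginal ranking is correct for one task are studied in [10, 14]. Multitask selection in the normal means model is studied in [15]. In that model irrelevant variables have zero marginal coefficients. Under a correlated design they need not, so one must compare the norms of two nonzero means. This connects the problem to tolerant testing, where Kania et al. [13] give $\ell_1$ rates up to logarithmic factors, and to the estimation of nonsmooth functionals.

The closest result is due to Cai and Low [6], who estimate $T^{-1}\|\theta\|_1$ from $\mathcal N(\theta,\mathbf I_T)$. For bounded means they find the exact asymptotic risk, which involves $\beta_*$. For unrestricted means they find the rate $1/\log T$ and the lower bound $(4\beta_*^2/(9e^2)+o(1))/\log T$, but not the constant. We show that the constant is $\beta_*^2$.

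For $q>1$ not an even integer, Collier et al. [7] place the squared risk for $\|\theta\|_q$ between the orders $T^{2/q}(\log T)^{1-2q}$ and $T^{2/q}/\log T$. Han et al. [11] obtain the rate for the analogous white noise problem. Corollary 3 gives the exact asymptotics in the sequence model.

Several of our tools come from this literature. Unbiased estimation of a trigonometric approximation, and lower bounds from priors with matching moments, go back to Lepski et al. [17]. Priors whose characteristic functions agree on an interval are standard in deconvolution [4, 5]. The duality between least favorable priors and linear statistics is developed in [8, 20]. We add an extremal problem that yields the constant for every $q$, upper and lower bounds that meet at the same frequency, and the designs and procedure that carry the constant over to regression.

## 2 The Margin of a Multitask Problem

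Consider the model
$$\mathbf Y=\mathbf X\mathbf B+\sigma\mathbf E. \tag{1}$$
The design $\mathbf X\in\mathbb R^{n\times p}$ is fixed, with columns $\mathbf x_j$ of squared length $n$. The matrix $\mathbf E\in\mathbb R^{n\times T}$ has independent $\mathcal N(0,1)$ entries. The rows of $\mathbf B$ are $\beta_j\in\mathbb R^T$, and $S=\{j:\beta_j\ne0\}$ has $s$ elements. Both $s$ and $\sigma>0$ are known.

With $\sigma_n=\sigma/\sqrt n$, the marginal coefficients are
$$\widehat\mu_j=n^{-1}\mathbf Y'\mathbf x_j\sim\mathcal N(\mu_j,\sigma_n^2\mathbf I_T),\qquad \mu_j=n^{-1}\mathbf B'\mathbf X'\mathbf x_j .$$
For a fixed $q\in[1,\infty)$, the *margin* of $(\mathbf X,\mathbf B)$ is
$$\sigma_n^{-1}\Big(\min_{j\in S}\|\mu_j\|_q-\max_{j\notin S}\|\mu_j\|_q\Big). \tag{2}$$

A *marginal rule* applies a measurable scoring function $\Psi:\mathbb R^T\to\mathbb R$ to each $\widehat\mu_j/\sigma_n$ and selects the $s$ largest scores. A tie between a relevant and an irrelevant variable counts as a failure. The function $\Psi$ may depend on all parameters of the problem, but not on $\mathbf X$. A *procedure* is any measurable function $\widehat S(\mathbf X,\mathbf Y)$.

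Let $\mathbf P_j$ be the projection onto the span of the columns other than $\mathbf x_j$. Then $R_j=\|\mathbf P_j\mathbf x_j\|_2/\sqrt n$ is the multiple correlation of variable $j$ with the others. Let $\mathcal X(\rho)$ be the set of designs with $\max_jR_j\le\rho$. Thus $\mathcal X(1)$ contains all designs, while $\rho<1$ forces $n\ge p$.

Define $\Delta_{\rm all}(\rho)$ as the infimum of those $\Delta>0$ for which some procedure has $\mathbb P[\widehat S=S]\ge1/2$ whenever $\mathbf X\in\mathcal X(\rho)$ and the margin is at least $\Delta$. Define $\Delta_{\rm mr}(\rho)$ in the same way for marginal rules.

Limits are taken as $p\to\infty$, with $q$ and $\rho\in(0,1]$ fixed and $7\le s\le p/2$. We write
$$\lambda=\log p,\qquad \omega=\sqrt{\log(T/\lambda)},\qquad \Lambda=T^{1/q}/\omega,$$
and use two assumptions.

**(A1)** $T/\log p\to\infty$. If $q>2$, then also $\log p\le T^{2/u}$ for some fixed $u>q$.

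**(A2)** $\log(T/\log s)\sim\log(T/\log p)$.

Given (A1), assumption (A2) holds if $s\ge p^c$ or $T\ge p^c$ for some fixed $c>0$.

### 2.1 An extremal constant

Let $\mathcal E_b$ be the set of entire functions of exponential type at most $b$ that are real on $\mathbb R$. For $a,\kappa\ge0$,
$$(a+\kappa)^q=\inf_{0<t<1}\big\{t^{1-q}a^q+(1-t)^{1-q}\kappa^q\big\}. \tag{3}$$
This identity turns an additive error in a norm into a family of linear inequalities for its $q$th power.

Accordingly, let $\kappa_q$ be the infimum of those $\kappa\ge0$ such that, for every $t\in(0,1)$, some $g\in\mathcal E_1$ satisfies
$$|x|^q\le g(x)\le t^{1-q}|x|^q+(1-t)^{1-q}\kappa^q\qquad\text{for all }x\in\mathbb R. \tag{4}$$

Bernstein's constant is $\beta_*=\lim_{d\to\infty} d\,E_d$, where $E_d$ is the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $d$ [1].

**Proposition 1.** *The constant $\kappa_q$ is finite. It is zero if and only if $q$ is an even integer. Moreover, $\kappa_1=2\beta_*$.*

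For even $q$, the theorems below therefore say only that the margin is $o(\Lambda)$.

## 3 The Best Scoring Function

**Theorem 2.** *Assume (A1).*

*(a) For every fixed $\kappa>\kappa_q$ there is a marginal rule that, for large $p$, recovers $S$ with probability at least $1-1/p$ whenever the margin is at least $\kappa\Lambda$. This holds for every $n$ and every design.*

*(b) If $n\ge p$, then for every fixed $\rho\in(0,1]$,*
$$\Delta_{\rm mr}(\rho)=(\kappa_q+o(1))\frac{T^{1/q}}{\sqrt{\log(T/\log p)}}.$$

The answer does not depend on $\rho$. The reason is that $\mathbf B$ is unrestricted. An arbitrarily weak correlation with a strong relevant variable can give an irrelevant variable any vector of marginal coefficients.

### 3.1 Comparing scores for the $\ell_1$ margin

Let $q=1$, assume (A1), and let $Z\sim\mathcal N(0,\mathbf I_T)$. For the $\ell_1$ score itself,
$$\|\theta\|_1\le\mathbb E\|\theta+Z\|_1\le\|\theta\|_1+\sqrt{2/\pi}\,T.$$
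By Lemma 6 below, all $p$ scores are within $O(\sqrt{T\lambda})=o(T)$ of their means with probability tending to one. So a margin of $(\sqrt{2/\pi}+o(1))T$ suffices.

For $n\ge p$, no margin $cT$ with $c<\sqrt{2/\pi}$ suffices. To see this, use the design (11) with $\theta_0=(MT,0,\dots,0)$ and $\theta_1=(M+c,\dots,M+c)$, where $M$ is a large constant. The bias at $\theta_0$ is at least $\sqrt{2/\pi}\,(T-1)$, while the bias at $\theta_1$ is an arbitrarily small multiple of $T$.

For $q=1$, the score in Theorem 2 is a sum of one scalar function over the tasks, followed by a monotone transformation. It is built from a near-best entire approximation to $|x|$. A fully explicit alternative is $\sum_k\psi(y_k)$, where
$$\psi(y)=\frac2\pi\int_0^b\frac{1-e^{\xi^2/2}\cos\xi y}{\xi^2}\,d\xi,\qquad b^2=\omega^2-4\log\omega .$$
Since $|x|=\frac2\pi\int_0^\infty(1-\cos\xi x)\xi^{-2}d\xi$, the mean of $\psi(x+Z_1)$ lies in $[|x|-4/(\pi b),\,|x|]$. Also $|\psi'|\le Ce^{b^2/2}$, so all $p$ scores fluctuate by $O(T/\omega^2)$. This score therefore succeeds at margin $(4/\pi+o(1))T/\omega$, within a factor $2.3$ of the optimum.

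### 3.2 Estimating the norm of a normal mean

**Corollary 3.** *Fix $q\in[1,\infty)$, not an even integer, and observe $y\sim\mathcal N(\theta,\mathbf I_T)$. As $T\to\infty$,*
$$\inf_{\widehat N}\sup_{\theta\in\mathbb R^T}\mathbb E\big(\widehat N(y)-\|\theta\|_q\big)^2\sim\frac{\kappa_q^2}{4}\,\frac{T^{2/q}}{\log T}.$$
*In particular, the minimax squared risk for $T^{-1}\|\theta\|_1$ over $\mathbb R^T$ is asymptotic to $\beta_*^2/\log T$.*

## 4 A Universal Lower Bound and a Matching Procedure

We now allow any use of the design and any amount of computation.

**Theorem 4.** *Assume (A1) and (A2). Suppose that $n\ge p$, or that $\rho=1$ and $n\ge2s$. Then*
$$\Delta_{\rm all}(\rho)=(\rho\,\kappa_q+o(1))\frac{T^{1/q}}{\sqrt{\log(T/\log p)}}.$$
*For every fixed $\kappa>\kappa_q$, some procedure recovers $S$ with probability $1-O(1/p)$ whenever $\mathbf X\in\mathcal X(\rho)$ and the margin is at least $\rho\kappa\Lambda$.*

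With $\rho=1$, Theorems 2(a) and 4 show that no procedure improves on the leading constant of marginal regression. This includes the high-dimensional range $2s\le n\ll p$.

For $\rho<1$, the optimal procedure splits $\mathbf x_j$ into $\mathbf P_j\mathbf x_j$ and a residual. The residual provides a test of $\beta_j=0$. If the test accepts, the residual contributes almost nothing to $\mu_j$, and discarding it reduces the noise by the factor $R_j$.

For $n\ge p$, the theorem also holds for the class of designs whose Gram matrix has condition number at most $K>1$, with $\rho=(K-1)/(K+1)$. Indeed, Wielandt's inequality [12] gives $R_j\le(K-1)/(K+1)$ on this class. Conversely, the design (12) used for the lower bound has condition number tending to $(1+\rho_0)/(1-\rho_0)<K$ as $\delta\to0$.

## 5 Discussion

Under our assumptions, the $\ell_1$ margin of [16] can be reduced by a factor of order $\sqrt{\log(T/\log p)}$, and by no more. The gain requires changing the score. The $\ell_1$ norm describes the separation, but it is too biased to be the best statistic for ranking.

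Theorem 4 concerns what the margin alone guarantees. Its hard instances contain one relevant variable with a weak partial effect, so additional signal strength assumptions may lead to a different answer. We have not determined the constants for even $q$ or for $T=O(\log p)$, nor $\Delta_{\rm all}$ when (A2) fails.

## 6 Appendix

We first state the published results that we use, and then give the proofs.

By rescaling $\mathbf X$, $\mathbf B$ and $\mathbf Y$, we assume from now on that $\sigma=1$ and that the columns have unit length. Then $\widehat\mu_j=\mathbf Y'\mathbf x_j\sim\mathcal N(\mu_j,\mathbf I_T)$ and $R_j=\|\mathbf P_j\mathbf x_j\|_2$.

Throughout, $Z\sim\mathcal N(0,\mathbf I_T)$. We write $|v|_q=T^{-1/q}\|v\|_q$ for $v\in\mathbb R^T$, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable. The constants $c,C>0$ may depend on quantities that have been fixed, but not on $n,p,s,T$ or the unknown means.

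### 6.1 Tail bounds and information inequalities

**Lemma 5** ([2]). *Let $\nu=\|v\|_2^2$ and $x>0$. Each of the following events has probability at most $e^{-x}$:*
$$\|v+Z\|_2^2\ge T+\nu+2\sqrt{(T+2\nu)x}+2x,\qquad \|v+Z\|_2^2\le T+\nu-2\sqrt{(T+2\nu)x}.$$

**Lemma 6** ([3, 19]). *If $f$ is locally Lipschitz with polynomial growth and $r\ge1$, then*
$$\|f(Z)-\mathbb Ef(Z)\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla f(Z)\|_2\big\|_{L^r}$$
*for an absolute constant $C$. If $f$ is $L$-Lipschitz, then $\mathbb P[f(Z)\ge\mathbb Ef(Z)+x]\le e^{-x^2/(2L^2)}$ for $x>0$.*

**Lemma 7** (Fano's inequality; see [3]). *For any event $A$,*
$$\mathrm{KL}(P,Q)\ge P(A)\log\frac1{Q(A)}-\log2.$$
*For disjoint events $A_1,\dots,A_m$, $m\ge2$, and any probability measures $Q,P_1,\dots,P_m$,*
$$\frac1m\sum_{j=1}^mP_j(A_j)\le\frac{\max_j\mathrm{KL}(P_j,Q)+\log2}{\log m}.$$

### 6.2 Results from approximation theory

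**Lemma 8** (see [21] for (a)–(c) and [18] for (d)).

*(a) (Bernstein) If $H\in\mathcal E_b$ is bounded on $\mathbb R$, then $\sup_{\mathbb R}|H^{(k)}|\le b^k\sup_{\mathbb R}|H|$ for all $k$.*

*(b) (V. A. Markov) If $Q$ is a polynomial of degree at most $d$ and $|Q|\le1$ on $[-d,d]$, then $|Q^{(k)}(0)|\le1$ for all $k$. Hence $|Q(z)|\le e^{|z|}$ on $\mathbb C$.*

*(c) (Bernstein) Let $f$ be entire, with $|f|\le M$ on the ellipse with foci $\pm1$ and semi-axes $\cosh v$ and $\sinh v$, $v>0$. Then some polynomial of degree at most $d$ is within $2Me^{-vd}/(e^v-1)$ of $f$ on $[-1,1]$.*

*(d) (Bernstein) $\inf_{g\in\mathcal E_1}\sup_{x\in\mathbb R}\big||x|-g(x)\big|=\beta_*$.*

We use two auxiliary functions. Fix an even integer $N>q+1$ and put
$$W(x)=\Big(\frac{\sin(x/N)}{x/N}\Big)^N.$$
Then $W\in\mathcal E_1$, $0\le W\le W(0)=1$ on $\mathbb R$, and $|W(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-N}$.

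Next, fix a real even Schwartz function $K$ whose Fourier transform $\widehat K$ equals $1$ near zero and vanishes outside $[-1,1]$. Put $F=K*|\cdot|^q$. By the Paley–Wiener theorem, $F\in\mathcal E_1$.

The Taylor expansion of $|x-z|^q$ about $z=0$ of order $\lceil q\rceil-1$ has remainder at most $C|z|^q$, uniformly in $x$. Since $\int K=1$ and all moments of $K$ of positive order vanish,
$$\sup_{x\in\mathbb R}\big|F(x)-|x|^q\big|<\infty. \tag{5}$$

### 6.3 Proof of Proposition 1

Let $\zeta$ have density proportional to $W$. The function $g(x)=\mathbb E|x-\zeta|^q$ is a multiple of $\int W(x-z)|z|^qdz$, so it belongs to $\mathcal E_1$. The inequalities of Jensen and Minkowski give
$$|x|^q\le g(x)\le(|x|+\|\zeta\|_{L^q})^q.$$
By (3), $\kappa_q\le\|\zeta\|_{L^q}<\infty$.

If $q$ is an even integer, then $g(x)=x^q$ shows that $\kappa_q=0$.

Conversely, suppose that $\kappa_q=0$. For $0<\kappa\le1$, let $g_\kappa$ satisfy (4) with $t=1/2$. The functions $g_\kappa W\in\mathcal E_2$ are uniformly bounded on $\mathbb R$, so they form a normal family by Lemma 8(a). A limit point $f$ as $\kappa\to0$ is entire and satisfies
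$$W(x)|x|^q\le f(x)\le2^{q-1}W(x)|x|^q .$$
Thus $f$ is nonnegative on $\mathbb R$ and has a zero of order exactly $q$ at the origin. This forces $q$ to be an even integer.

For $q=1$, condition (4) reads $|x|\le g(x)\le|x|+\kappa$. Lemma 8(d) gives $\kappa_1=2\beta_*$. ∎

### 6.4 Construction of the score

The functions in (4) may have oscillations that grow with $x$, and these would be costly to estimate. The first lemma removes them and reduces (4) to finitely many functions.

**Lemma 9.** *For every $\kappa>\kappa_q$ there is a finite set $\mathcal G\subset\mathcal E_1$ with two properties. For each $g\in\mathcal G$, the difference $g(x)-|x|^q$ is nonnegative and bounded on $\mathbb R$. For every random variable $U\in L^q$,*
$$\|U\|_{L^q}^q\le\min_{g\in\mathcal G}\mathbb Eg(U)\le(\|U\|_{L^q}+\kappa)^q .$$

*Proof.* For $q=1$, a single function from (4) suffices. Let $q>1$ and fix $\kappa_q<\kappa'<\kappa''<\kappa$. By (5), adding a constant to $F$ gives $g_*\in\mathcal E_1$ with $|x|^q\le g_*(x)\le|x|^q+C$.

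Fix $t\in(0,1)$, and let $g$ satisfy (4) with constant $\kappa'$. For $\eta>0$ put
$$g^\eta(x)=W(\eta x)g(x)+(1-W(\eta x))g_*(x).$$
Then $g^\eta\in\mathcal E_{1+\eta}$, and $g^\eta(x)-|x|^q$ is nonnegative and bounded.

Since $t^{1-q}>1$, we have $g_*(x)\le t^{1-q}|x|^q$ outside a compact interval that does not depend on $\eta$. On that interval, $g^\eta\to g$ uniformly as $\eta\to0$. Hence $g^\eta$ satisfies the inequalities (4) with a constant tending to $\kappa'$. For small enough $\eta$, the function
$$g_t(x)=(1+\eta)^qg^\eta\big(x/(1+\eta)\big)$$
therefore belongs to $\mathcal E_1$, satisfies (4) with constant $\kappa''$, and differs from $|x|^q$ by a bounded function.

Write $a=\|U\|_{L^q}$. Since $q>1$, there is $a_0$ such that $a^q+C\le(a+\kappa)^q$ for $a\ge a_0$. In this range $g_*$ gives the required upper bound. By (3), the open sets
$$\big\{a:\ t^{1-q}a^q+(1-t)^{1-q}(\kappa'')^q<(a+\kappa)^q\big\},\qquad 0<t<1,$$
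cover $[0,a_0]$. Choose a finite subcover, and let $\mathcal G$ consist of $g_*$ and the corresponding functions $g_t$. ∎

**Lemma 10.** *Assume (A1) and fix $\kappa>\kappa_q$. There is a function $\Psi:\mathbb R^T\to\mathbb R$ such that, for all $\theta\in\mathbb R^T$,*
$$\big|\Psi(\theta+Z)-\|\theta\|_q\big|\le\kappa\Lambda/2+\Xi_\theta,\qquad \sup_\theta\|\Xi_\theta\|_{L^{2\lambda}}=o(\Lambda).$$
*In particular, uniformly in $\theta$, the error is at most $(\kappa/2+o(1))\Lambda$ with probability at least $1-p^{-2}$.*

*Proof.* Fix $\kappa'\in(\kappa_q,\kappa)$, take $\mathcal G$ from Lemma 9 for $\kappa'$, and let $b=\kappa'\omega/\kappa$. We may assume $b\ge1$.

*Unbiased estimates.* For $g\in\mathcal G$, write
$$b^{-q}g(bx)=F(x)+H_g(x).$$
By (5) and Lemma 9, $H_g\in\mathcal E_b$ and $|H_g|\le C$ on $\mathbb R$, uniformly in $b$. Define
$$\widetilde H_g=\sum_{k\ge0}\frac{(-1)^k}{2^kk!}H_g^{(2k)} .$$
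Lemma 8(a) gives $|\widetilde H_g|\le Ce^{b^2/2}$.

For any bounded $H\in\mathcal E_b$, termwise integration of the Taylor series gives $\mathbb EH(x+Z_1)=\sum_lH^{(2l)}(x)/(2^ll!)$. Apply this to each term of $\widetilde H_g$. The resulting double series converges absolutely by Lemma 8(a), and all derivatives of positive order cancel. Thus $\mathbb E\widetilde H_g(x+Z_1)=H_g(x)$.

Let $\widetilde K$ be the Schwartz function with Fourier transform $\widehat K(\xi)e^{\xi^2/2}$, and put $\widetilde F=\widetilde K*|\cdot|^q$. Then
$$\mathbb E\widetilde F(x+Z_1)=F(x),\qquad |\widetilde F'(x)|\le C(1+|x|)^{q-1}.$$

Define the score by
$$\widehat A(y)=\min_{g\in\mathcal G}\frac1T\sum_{k=1}^T(\widetilde F+\widetilde H_g)(y_k),\qquad \Psi(y)=T^{1/q}\,\widehat A(y)_+^{1/q}-\frac{\kappa\Lambda}2 . \tag{6}$$

*Bias.* Let $a=|\theta|_q$ and $A=\min_gT^{-1}\sum_kb^{-q}g(b\theta_k)$. Apply Lemma 9 with $U$ a uniformly chosen coordinate of $b\theta$. Since $\kappa'/b=\kappa/\omega$,
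$$a\le A^{1/q}\le a+\kappa/\omega. \tag{7}$$

*Fluctuation.* Put $y=\theta+Z$, $r=2\lambda$ and $\bar q=\max(q,2)$. Because $b/\omega$ is a constant smaller than one, Hoeffding's inequality gives
$$\Big\|\frac1T\sum_k\big(\widetilde H_g(y_k)-H_g(\theta_k)\big)\Big\|_{L^r}\le Ce^{b^2/2}\sqrt{\lambda/T}\le Ce^{-c\omega^2}.$$

The gradient of $T^{-1}\sum_k\widetilde F(y_k)$ has Euclidean norm at most
$$\frac CT\Big(\sum_k(1+|y_k|)^{2q-2}\Big)^{1/2}\le CT^{-1/\bar q}\big(1+a+|Z|_q\big)^{q-1}.$$
Here we used Jensen's inequality for $q\le2$, and $\|\cdot\|_{2q-2}\le\|\cdot\|_q$ for $q\ge2$.

By (A1), $\sqrt\lambda\,T^{-1/\bar q}\le e^{-c\omega^2}$. The function $|\cdot|_q$ is $T^{-1/\bar q}$-Lipschitz and $\mathbb E|Z|_q\le C$, so Lemma 6 bounds the $L^{rq}$ norm of $|Z|_q$ by a constant. A second application of Lemma 6 bounds the fluctuation of the $\widetilde F$ term. As $\mathcal G$ is a fixed finite set, $D=|\widehat A(y)-A|$ satisfies
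$$\|D\|_{L^r}\le Ce^{-c\omega^2}(1+a)^{q-1}.$$

Finally, since $A\ge a^q$,
$$\big|\widehat A(y)_+^{1/q}-A^{1/q}\big|\le\min\big(D^{1/q},\,D/a^{q-1}\big).$$
Use the first bound for $a\le1$ and the second for $a>1$. In both cases the left side has $L^r$ norm at most $Ce^{-c\omega^2}=o(1/\omega)$, uniformly in $\theta$. With (7), this proves the first claim. The second follows from $\mathbb P[\Xi_\theta>e\|\Xi_\theta\|_{L^r}]\le e^{-r}=p^{-2}$. ∎

### 6.5 Construction of the priors

**Lemma 11.** *Let $0<\kappa<\kappa_q$. For all large $d$ there are random variables $U,V$ with values in $[-d,d]$ that have equal moments up to order $d$ and satisfy $\|U\|_{L^q}\ge\|V\|_{L^q}+\kappa$.*

*Proof.* Choose $t$ for which (4) has no solution in $\mathcal E_1$. Denote the lower and upper bounds in (4) by $L(x)$ and $M(x)$. We claim that, for large $d$, no polynomial $P$ of degree at most $d$ satisfies $L\le P\le M$ on $[-d,d]$.

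Suppose that such polynomials $P_d$ exist for infinitely many $d$. Let $k=\lceil q\rceil$ and write
$$P_d(x)=\Pi_d(x)+Q_d(x)\prod_{i=1}^k(x-i),\qquad\deg\Pi_d<k .$$
The polynomial $\Pi_d$ interpolates $P_d$ at $1,\dots,k$, so its coefficients are bounded uniformly in $d$. It follows that $|Q_d(x)|\le C$ for $k+1\le|x|\le d$.

Let $m_d=\max_{[-d,d]}|Q_d|$. By Lemma 8(b), $|Q_d(z)|\le m_de^{|z|}$. If $m_d\to\infty$ along a subsequence, then $Q_d/m_d$ has an entire limit point. This limit vanishes for real $|x|\ge k+1$ and has maximum modulus $1$ on $[-k-1,k+1]$, which is impossible.

So $m_d$ is bounded. A subsequence of $P_d$ then converges locally uniformly to a function in $\mathcal E_1$ that satisfies (4). This contradicts the choice of $t$ and proves the claim.

By the claim, the affine subspace $\{(P-L,\,M-P):\deg P\le d\}$ of $C[-d,d]^2$ is disjoint from the open cone of pairs of strictly positive functions. The Hahn–Banach theorem gives nonnegative measures $\nu_1,\nu_0$, not both zero, such that
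$$\int(P-L)\,d\nu_1+\int(M-P)\,d\nu_0\le0\qquad\text{whenever }\deg P\le d.$$
Since $P$ ranges over a linear space, $\int P\,d\nu_1=\int P\,d\nu_0$ for all such $P$. In particular, the two measures have the same mass, which we normalize to one.

Let $U\sim\nu_1$ and $V\sim\nu_0$. Taking $P=0$ and using (3) gives
$$\mathbb E|U|^q\ge\mathbb EM(V)\ge(\|V\|_{L^q}+\kappa)^q. \qquad ∎$$

For a prior $\pi_i$ on $\mathbb R^T$, let $\mathbb M_i$ be the law of $\theta+Z$ when $\theta\sim\pi_i$ is independent of $Z$.

**Lemma 12.** *Assume $\omega\to\infty$ and fix $0<\kappa<\kappa_q$. There is $\eta>0$ such that, for large $p$, there are compactly supported priors $\pi_0,\pi_1$ and a number $a\ge0$ with*
$$\pi_0(\|\theta\|_q>a)\le p^{-2},\qquad\pi_1(\|\theta\|_q<a+\kappa\Lambda)\le p^{-2}, \tag{8}$$
$$\mathrm{KL}(\mathbb M_1,\mathbb M_0)\le\lambda e^{-\eta\omega^2}. \tag{9}$$

*Proof.* Choose $\eta>0$ with $(1+\eta)^3\kappa<\kappa_q$. Apply Lemma 11 with the constant $(1+\eta)^3\kappa$ and $d=\lceil\omega^3\rceil$.

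For $|\xi|\le1/(1+\eta)$, the function $z\mapsto e^{i\xi dz}$ is bounded by $\exp(d\sinh v/(1+\eta))$ on the ellipse of Lemma 8(c). Fix $v>0$ so small that $\sinh v<(1+\eta)v$. Since the moments of $U$ and $V$ match,
$$|\mathbb Ee^{i\xi U}-\mathbb Ee^{i\xi V}|\le Ce^{-c\omega^3}\qquad\text{for }|\xi|\le1/(1+\eta).$$

Let $\nu_1$ and $\nu_0$ now be the laws of $U$ and $V$ divided by $(1+\eta)^2\omega$. For large $p$, they are supported in $[-R,R]$ with $R=\omega^2$. Their $L^q$ norms, denoted $a_1$ and $a_0$, satisfy
$$a_1-a_0\ge(1+\eta)\kappa/\omega.$$
Their characteristic functions differ by at most $Ce^{-c\omega^3}$ for $|\xi|\le(1+\eta)\omega$.

Let $\phi$ be the standard normal density and $f=(\nu_1-\nu_0)*\phi$. By Plancherel's identity,
$$\int f^2\le Ce^{-c\omega^3}+C\int_{|\xi|>(1+\eta)\omega}e^{-\xi^2}d\xi\le Ce^{-(1+\eta)^2\omega^2}. \tag{10}$$

To turn this into a $\chi^2$ bound, we add a small common component. Let $\Upsilon$ be the uniform law on $[-3R,3R]$, and put
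$$\alpha=e^{-\eta\omega^2},\qquad\bar\nu_i=(1-\alpha)\nu_i+\alpha\Upsilon,\qquad\pi_i=\bar\nu_i^{\otimes T}.$$

For $|x|\le3R$ we have $(\Upsilon*\phi)(x)\ge c/R$. For $|x|>3R$ we have $|f(x)|\le\phi(|x|-R)$ and
$$(\Upsilon*\phi)(x)\ge\frac1{6R}\int_R^{R+1}\phi(|x|-z)\,dz\ge\frac{\phi(|x|-R)}{6R}.$$
Together with (10), these bounds give, for large $p$,
$$\chi^2(\bar\nu_1*\phi,\bar\nu_0*\phi)\le\int\frac{f^2}{\alpha\,\Upsilon*\phi}\le\frac{CR}\alpha\Big(e^{-(1+\eta)^2\omega^2}+e^{-2R^2}\Big)\le e^{-(1+\eta)\omega^2}.$$
The Kullback–Leibler divergence is at most $\chi^2$ and is additive over coordinates. Since $Te^{-\omega^2}=\lambda$, we obtain (9).

By Hoeffding's inequality, with $\pi_i$-probability at least $1-2p^{-4}$,
$$\big||\theta|_q^q-a_i^q\big|\le(3R)^q\big(\alpha+\sqrt{2\lambda/T}\big)=o(\omega^{-q}).$$
On this event $|\theta|_q=a_i+o(1/\omega)$. Hence (8) holds with $a=T^{1/q}\big(a_0+\eta\kappa/(2\omega)\big)$. ∎

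### 6.6 Proof of Theorem 2

*Upper bound.* Apply Lemma 10 with some $\kappa'\in(\kappa_q,\kappa)$. By the union bound, with probability at least $1-1/p$, every score $\Psi(\widehat\mu_j)$ is within $(\kappa'/2+o(1))\Lambda$ of $\|\mu_j\|_q$. For large $p$ this is less than $\kappa\Lambda/2$. This proves (a) and the upper bound in (b).

*Lower bound.* We may assume $\kappa_q>0$. Fix $0<\kappa<\kappa_q$, take $\pi_0,\pi_1,a$ from Lemma 12, and put
$$\Theta_0=\{\|\theta\|_q\le a\},\qquad\Theta_1=\{\|\theta\|_q\ge a+\kappa\Lambda\}.$$
Suppose that a scoring function $\Psi$ succeeds with probability at least $1/2$ whenever $\mathbf X\in\mathcal X(\rho)$ and the margin is at least $\kappa\Lambda$.

Fix vectors $\theta_0\in\Theta_0$ and $\theta_1\in\Theta_1$. With $e_1,\dots,e_p$ orthonormal and $\delta>0$ small, let
$$\mathbf x_j=e_j\quad(j\le s),\qquad \mathbf x_j=\sqrt{1-2\delta^2}\,e_j+\delta(e_1-e_2)\quad(j>s). \tag{11}$$
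For small $\delta$ this design belongs to $\mathcal X(\rho)$.

Let $S=\{1,\dots,s\}$. Set $\beta_1=\gamma+\theta_0/\delta$, $\beta_3=\theta_1$, and $\beta_j=\gamma$ for the other $j\le s$. Choose $\gamma\in\mathbb R^T$ so large that $\|\beta_j\|_q\ge\|\theta_1\|_q$ for all $j\le s$. Then $\mu_j=\beta_j$ for $j\le s$ and $\mu_j=\theta_0$ for $j>s$. The margin is therefore $\|\theta_1\|_q-\|\theta_0\|_q\ge\kappa\Lambda$.

As $\delta\to0$, the Gaussian vector $(\widehat\mu_3,\widehat\mu_{s+1},\dots,\widehat\mu_p)$ keeps the same mean, and its covariance tends to the identity. Its law thus converges in total variation. Consequently, with $Z^{(i)}$ independent copies of $Z$,
$$\mathbb P\Big[\Psi(\theta_1+Z)>\max_{i\le p-s}\Psi(\theta_0+Z^{(i)})\Big]\ge\frac12 .$$
This remains true when $\theta_1$ is drawn from $\pi_1$ conditioned on $\Theta_1$.

Under that distribution of $\theta_1$, choose $\tau$ with
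$$\mathbb P[\Psi(\theta_1+Z)>\tau]\le\tfrac14\le\mathbb P[\Psi(\theta_1+Z)\ge\tau].$$
Then $\mathbb P[\max_i\Psi(\theta_0+Z^{(i)})<\tau]\ge1/4$ for every $\theta_0\in\Theta_0$. By independence,
$$\mathbb P[\Psi(\theta_0+Z)\ge\tau]\le\frac{\log4}{p-s}\le\frac3p.$$

By (8), $\mathbb M_0(\Psi\ge\tau)\le4/p$ and $\mathbb M_1(\Psi\ge\tau)\ge1/5$. Lemma 7 now gives
$$\mathrm{KL}(\mathbb M_1,\mathbb M_0)\ge\tfrac15\log(p/4)-\log2,$$
which contradicts (9) for large $p$. Hence $\Delta_{\rm mr}(\rho)\ge\kappa\Lambda$ for large $p$. Let $\kappa\uparrow\kappa_q$. ∎

### 6.7 Proof of Corollary 3

Set $p=T$. Then (A1) holds and $\omega^2\sim\log T$. Since $2\lambda\ge2$, Lemma 10 bounds the maximal risk by $(\kappa/2+o(1))^2\Lambda^2$ for every $\kappa>\kappa_q$.

For the lower bound, fix $0<\kappa<\kappa_q$ and condition the priors of Lemma 12 on $\Theta_0$ and $\Theta_1$. By (8), (9) and Pinsker's inequality, the resulting mixture densities $f_0,f_1$ satisfy $\int\min(f_0,f_1)\to1$. For any estimator, the average of its two Bayes risks is at least
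$$\frac12\int\Big[(\widehat N-a)_+^2+(a+\kappa\Lambda-\widehat N)_+^2\Big]\min(f_0,f_1)\ge(1-o(1))\frac{\kappa^2\Lambda^2}4 .$$
Let $\kappa\to\kappa_q$ in both bounds. The case $q=1$ follows from Proposition 1. ∎

### 6.8 Proof of Theorem 4

*Upper bound.* Fix $\kappa_q<\kappa'<\kappa$ and take $\Psi$ from Lemma 10 for $\kappa'$. For each $j$ put $v_j=(1-R_j^2)^{1/2}\beta_j$.

The residual $\mathbf x_j-\mathbf P_j\mathbf x_j$ is orthogonal to all other columns, and its inner product with $\mathbf x_j$ is $1-R_j^2$. Therefore
$$z_j=\frac{\mathbf Y'(\mathbf x_j-\mathbf P_j\mathbf x_j)}{(1-R_j^2)^{1/2}}\sim\mathcal N(v_j,\mathbf I_T),$$
$$w_j=\mathbf Y'\mathbf P_j\mathbf x_j\sim\mathcal N\big(\mu_j-(1-R_j^2)^{1/2}v_j,\ R_j^2\mathbf I_T\big),$$
where $z_j$ is defined only if $R_j<1$.

Call $j$ *flagged* if $R_j<1$ and at least one of the following holds:

- $\|z_j\|_2^2>T+2\sqrt{2T\lambda}+4\lambda$;
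- $q>2$ and $|z_j|_u>C_u$, where $u$ is from (A1) and $C_u=\|Z_1\|_{L^u}+2$.

Give a flagged variable the score $+\infty$. Give any other variable the score $R_j\Psi(w_j/R_j)$, interpreted as $0$ if $R_j=0$. Select the $s$ largest scores.

If $q>2$, then Lemma 6 and (A1) give $\mathbb P[|Z|_u>C_u]\le p^{-2}$. Combine this with Lemma 5 at $x=2\lambda$. Outside an event of probability $O(1/p)$, no irrelevant variable is flagged, and every unflagged variable satisfies
$$\|v_j\|_2^2\le C\sqrt{T\lambda}\qquad\text{and, if }q>2,\qquad|v_j|_u\le2C_u .$$
The first bound says that $|v_j|_2\le Ce^{-\omega^2/4}$. For $q\le2$ use $|v_j|_q\le|v_j|_2$. For $q>2$ interpolate between the exponents $2$ and $u$ by Hölder's inequality. In both cases $|v_j|_q\le Ce^{-c\omega^2}$, so $\|v_j\|_q=o(\Lambda)$.

By Lemma 10, outside a further event of probability $1/p$, every unflagged score differs from $\|\mu_j\|_q$ by at most
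$$R_j(\kappa'/2+o(1))\Lambda+\|v_j\|_q\le(\rho\kappa'/2+o(1))\Lambda.$$
For large $p$ this is less than $\rho\kappa\Lambda/2$. Thus every relevant variable outranks every irrelevant one.

*Lower bound.* We may assume $\kappa_q>0$. Fix $0<\kappa<\kappa_q$ and $0<\rho_0<\rho$, and take $\pi_0,\pi_1,a$ from Lemma 12.

Let $m=s-2$, and let $e_0,e_1,\dots,e_m,f_1,\dots,f_m$ be orthonormal. For small $\delta>0$, put $w=(1-\rho_0^2-\delta^2)^{1/2}$ and define $2m+1$ columns by
$$\mathbf x_0=e_0,\qquad\mathbf x_j=e_j,\qquad\mathbf x_{j^*}=\rho_0e_j-\delta e_0+wf_j\qquad(1\le j\le m). \tag{12}$$

If $n\ge p$, take the remaining columns orthonormal and orthogonal to these. Then $\max_jR_j\to\rho_0$ as $\delta\to0$, so we can fix $\delta$ with $\mathbf X\in\mathcal X(\rho)$. If $\rho=1$ and $2s\le n<p$, take all remaining columns equal to one unit vector orthogonal to those in (12).

For $J\in\{1,\dots,m\}$, draw independent vectors $\theta_J\sim\pi_1$ and $\theta_j\sim\pi_0$, $j\ne J$. Fix a nonzero $h\in\mathbb R^T$ with $\|h\|_2\le1/p$ and $\|h\|_q\le\Lambda/p$. For a deterministic $\gamma\in\mathbb R^T$, set
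$$\beta_0=\frac{\rho_0}{\delta}\gamma+\delta h,\qquad\beta_j=\gamma+\theta_j-\rho_0h\,\mathbb 1\{j=J\},\qquad\beta_{J^*}=h,$$
and let all other rows be zero. Then
$$\mathbf X\mathbf B=\frac{\rho_0}{\delta}\,e_0\gamma'+\sum_{j=1}^me_j(\gamma+\theta_j)'+wf_Jh' . \tag{13}$$
Hence
$$\mu_0=\frac{\rho_0}{\delta}\gamma,\qquad\mu_j=\gamma+\theta_j,\qquad\mu_{j^*}=\rho_0\theta_j+w^2h\,\mathbb 1\{j=J\},$$
and all other marginal coefficients vanish.

The priors have compact support. We can therefore choose $\gamma$ so large that, for every draw, $\beta_0,\dots,\beta_m$ are nonzero and $\mu_0,\dots,\mu_m$ have larger norms than every $\mu_{j^*}$. The support is then $S_J=\{0,1,\dots,m,J^*\}$, which has $s$ elements. By (8), with probability at least $1-1/p$ the margin is at least
$$\Delta=(\rho_0\kappa-1/p)\Lambda.$$

Let $P_J$ be the law of $\mathbf Y$, averaged over the $\theta_j$. Let $Q$ be the corresponding law when $h=0$ and all $\theta_j\sim\pi_0$. By (13), the components of $\mathbf Y$ along an orthonormal basis extending the $e_j$ and $f_j$ are independent under both laws. Only the components along $e_J$ and $f_J$ differ in distribution. Thus
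$$\mathrm{KL}(P_J,Q)=\mathrm{KL}(\mathbb M_1,\mathbb M_0)+\tfrac12w^2\|h\|_2^2\le\lambda e^{-\eta\omega^2}+p^{-2}.$$
Assumption (A2) says that $\log(\lambda/\log s)=o(\omega^2)$, so this divergence is $o(\log s)$.

The events $\{\widehat S=S_J\}$ are disjoint, and $m=s-2\ge5$. By Lemma 7, every procedure satisfies
$$\frac1m\sum_{J=1}^mP_J[\widehat S=S_J]\le\frac{\log2}{\log5}+o(1)<0.44$$
for large $p$. A procedure that succeeded with probability at least $1/2$ on all instances with margin at least $\Delta$ would make this average at least $(1-1/p)/2$. This is a contradiction for large $p$, so $\Delta_{\rm all}(\rho)\ge\Delta$. Letting $\rho_0\uparrow\rho$ and $\kappa\uparrow\kappa_q$ completes the proof. ∎
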